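# The price of tuning a filter for independent partial conjunction hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoFilter tests $m$ partial conjunction (PC) hypotheses by discarding the PC $p$-values above a threshold and applying the Benjamini–Hochberg procedure to the rescaled remainder. We give sharp limits on tuning its threshold and its combining method. Suppose first that the PC $p$-values are independent and that the null ones are conditionally valid. If the threshold is chosen from $(0,1]$ to maximize the number of rejections at nominal level $\alpha$, the false discovery rate (FDR) is at most $\alpha\sum_{k\le m}k^{-2}<\pi^2\alpha/6$. This bound is attained for $m\le1/\alpha$, and for larger $m$ up to a relative error exponentially small in $1/\alpha$. No procedure that makes a discovery whenever some fixed threshold does has a smaller worst-case FDR. Next, consider replication in $r$ out of $n$ studies in a sparse independent Gaussian model, with $r,n$ fixed and $m\to\infty$. For signals with a common minimal effect size, Fisher's PC $p$-value needs in the worst case $r(n-r+1)/n$ times the minimax sample size, even with the best threshold. Every fixed combining function loses at least the square root of this factor, and a new one loses exactly that. With unequal effect sizes every fixed function has unbounded loss, whereas a union of filters loses nothing to first order.

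## 1. Introduction

Consider $m$ features, each tested in $n$ studies. In genome wide association studies, for instance, the features are genotypes and the studies are cohorts. The data form an $n\times m$ matrix of elementary $p$-values, with one column per feature. For $2\le r\le n$, the partial conjunction (PC) null hypothesis of a feature states that fewer than $r$ of its elementary null hypotheses are false (Benjamini and Heller, 2008). Throughout, $\ell=n-r+1$.

Most null features have very conservative PC $p$-values. The CoFilter procedure of Dickhaus, Heller, Hoang and Rinott (2021), henceforth DHHR, turns this into a gain in power. It has two ingredients that one may try to improve: a selection threshold and a method for combining $p$-values. We ask how far either can be pushed. Section 1.1 reviews the procedure and related work, and Section 1.2 describes our answers.

### 1.1 Filtering partial conjunction hypotheses

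For one column $p_1,\dots,p_n$, put $X_i=-\log p_i$ and let $T_k$ be the sum of the $n-k$ smallest $X_i$. Let $\bar G$ be the survival function of the Gamma$(\ell,1)$ law. Fisher's PC $p$-value is $q=\bar G(T_{r-1})$. Suppose that $\ell$ of the $p_i$ are iid uniform and independent of the others. The hazard rate inequality of DHHR then gives

$$
\mathbb P(q\le t')\le \frac{t'}{t}\,\mathbb P(q\le t),\qquad 0<t'\le t\le 1. \tag{1}
$$

We call a $p$-value satisfying (1) *conditionally valid*. CoFilter keeps the PC $p$-values that are at most $\tau$, divides them by $\tau$, and applies the procedure of Benjamini and Hochberg (1995), abbreviated BH. Conditioning of this kind was developed by Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020).

DHHR also propose the *greedy* threshold, which maximizes the number of rejections. Their guarantee for it is asymptotic and concerns a fixed finite grid. Zhao et al. allow any backward stopping time as the threshold, but the greedy threshold is not one.

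The closest finite-sample work is that of Gao and Roquain (2026). They minimize Storey-type estimates of the null proportion over intervals and correct by a constant evaluated by Monte Carlo. Their intervals have a minimal length, and their result for intervals that do not end at 1 assumes uniform null $p$-values. In CoFilter the relevant interval is $[0,\tau]$, it may be arbitrarily short, and the nulls are conservative.

For the combining method, DHHR prefer Fisher's sum to the Bonferroni statistic used by AdaFilter (Wang et al., 2022). Each wins in some of their simulations, and they leave other methods open. Liu and Lin (2026) obtain minimax results for estimating the error of a Bonferroni-type rejection region. For a single study, sharp boundaries for sparse multiple testing are known (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). We know of no earlier lower bound covering all combining methods for PC hypotheses.

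### 1.2 Contributions

Our first result, Theorem 3.1, gives the exact worst-case FDR of the greedy procedure for independent, conditionally valid $p$-values. It holds for every $m$ and $\alpha$, and for every monotone penalty on the number selected. The uniform global null is least favourable, so the same number is a lower bound for every procedure that competes with all thresholds. Without a penalty the price is a factor $\pi^2/6$, up to an exponentially small error. At nominal level $0.05$, the worst-case FDR over all $m$ is $0.0822$.

Our second result, Theorem 4.1, concerns power in a sparse independent Gaussian model, to first order as $m\to\infty$. For signals with a common minimal effect size, Fisher's method loses a factor $r\ell/n$ in sample size. The best fixed combining function loses exactly $\sqrt{r\ell/n}$. This lower bound assumes neither monotonicity nor validity of the function, and it allows any data-driven threshold. Letting the data choose the function removes the loss.

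The procedures attaining these bounds control the FDR in finite samples, by Theorem 3.1 and an extension of the hazard rate inequality in Section 3.2.

## 2. Testing multiple partial conjunction null hypotheses with a greedy threshold

Let $q_1,\dots,q_m$ be the PC $p$-values, $m_0$ of which belong to true nulls. Put $N(t)=\#\{j:q_j\le t\}$.

**Assumption 1.** The null $q_j$ satisfy (1), are mutually independent, and are independent of the non-null $q_j$.

This holds for Fisher's method if all elementary $p$-values are independent and the null ones are uniform.

Fix a nominal level $\alpha\in(0,1)$ and a nondecreasing function $g$ on the positive integers with $g(k)\ge k$. Let the candidate set $\mathcal T$ be either a finite subset of $(0,1]$ or all of $(0,1]$.

**Algorithm 2.1 (greedy CoFilter with penalty $g$).**

(i) Order the PC $p$-values as $q_{(1)}\le\dots\le q_{(m)}$.

(ii) For $\tau\in\mathcal T$, let $R_\tau$ be the largest $k\in\{1,\dots,N(\tau)\}$ with $q_{(k)}\le\alpha k\tau/g(N(\tau))$. Set $R_\tau=0$ if there is none.

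(iii) Reject the hypotheses with the $\max_{\tau\in\mathcal T}R_\tau$ smallest $p$-values.

For $g(k)=k$, the number $R_\tau$ counts the rejections of CoFilter with fixed threshold $\tau$, and a finite $\mathcal T$ gives the greedy rule of DHHR. We write FDP for the false discovery proportion, which is zero when nothing is rejected.

## 3. Main theorem and proof

Let $U_{(1)}<\dots<U_{(k)}$ be the order statistics of iid uniform variables $U_1,\dots,U_k$, and set $U_{(k+1)}=1$. For $y\ge0$ define

$$
h_j=\max_{j\le i\le k}\frac{U_{(i+1)}}{g(i)},\qquad
v_k(y)=\mathbb P\big(U_{(j)}\le\alpha j\max(y,h_j)\text{ for some }1\le j\le k\big), \tag{2}
$$

with $v_0(y)=0$. Write $v_k=v_k(0)$. Let $\Gamma_i$ be the sum of the first $i$ terms of an iid $Exp(1)$ sequence. Put $M_m=\max_{i\le m}\Gamma_i/g(i)$ and $M_\infty=\sup_mM_m$.

**Theorem 3.1.**

(i) *Under Assumption 1, Algorithm 2.1 has* $\mathrm{FDR}\le v_{m_0}\le v_m$.

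(ii) *Suppose that all hypotheses are null and the $q_j$ are iid uniform. Any procedure that makes a rejection whenever $R_\tau\ge1$ for some $\tau\in(0,1]$ has* $\mathrm{FDR}\ge v_m$. *In particular, $v_m$ is the exact worst-case FDR of Algorithm 2.1 with $\mathcal T=(0,1]$.*

(iii) *We have*

$$
\frac{\alpha\,\mathbb EM_m}{\mathbb E\max(1,\alpha M_\infty)}\le v_m\le\alpha\,\mathbb EM_m ,
$$

*with equality on the right if $\alpha m\le g(1)$.*

The proof is in Section 3.1. The situation in (ii) arises for Fisher's method when, in each column, $r-1$ elementary $p$-values vanish and all remaining entries are iid uniform. The procedure in (ii) may be randomized and may use the whole matrix.

We shall use the identity of Simes (1986):

$$
\mathbb P\big(U_{(j)}\le xj/k\text{ for some }j\le k\big)=x,\qquad 0\le x\le1. \tag{3}
$$

**Corollary 3.2.** *Let $g(k)=k+a$ with $a\ge0$, and put*

$$
\kappa_m(a)=(1+a)\sum_{k=1}^m\frac1{(k+a)^2},\qquad \varepsilon=\frac{6\alpha}{1+a}\,e^{-(1+a)/(2\alpha)} .
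$$

*Then $v_m\le\alpha\kappa_m(a)$, with equality if $\alpha m\le1+a$. If $\alpha\le1/4$, then also $v_m\ge\alpha\kappa_m(a)/(1+\varepsilon)$.*

*Proof.* For $a=0$ the law of $M_m$ was found by Cheliotis and Papadatos (2019). We derive what we need for general $a$.

Fix $x>0$ and let $K$ be the first $i$ with $\Gamma_i>x(i+a)$. Then $K=k$ exactly when the Poisson process $(\Gamma_i)$ has $k-1$ points in $[0,x(k+a)]$ and $\Gamma_i\le x(i+a)$ for all $i<k$. Given the number of points, reflect and rescale the interval. The second condition becomes $U_{(j)}\ge j/(k+a)$ for all $j\le k-1$, in a sample of size $k-1$. By (3) this has probability $(1+a)/(k+a)$. Hence

$$
\mathbb P(M_m>x)=\sum_{k=1}^m\frac{1+a}{k+a}\;e^{-x(k+a)}\frac{\{x(k+a)\}^{k-1}}{(k-1)!}.
$$

Integration over $x$ gives $\mathbb EM_m=\kappa_m(a)$.

For $x\ge4$, Markov's inequality with $\mathbb Ee^{\Gamma_i/2}=2^i$ gives

$$
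\mathbb P(M_\infty>x)\le\sum_{i\ge1}2^ie^{-x(i+a)/2}\le3e^{-x(1+a)/2}.
$$

For $\alpha\le1/4$ it follows that $\mathbb E\max(1,\alpha M_\infty)=1+\alpha\int_{1/\alpha}^\infty\mathbb P(M_\infty>x)\,dx\le1+\varepsilon$. Now apply Theorem 3.1(iii). ∎

Since $\kappa_\infty(0)=\pi^2/6$, the unpenalized greedy procedure at nominal level $6\alpha/\pi^2$ controls the FDR at level $\alpha$ for every $m$. By Theorem 3.1(ii), a procedure that does so for every $m$ cannot match all thresholds at a higher nominal level, apart from the factor $1+\varepsilon$. At nominal level $0.05$ we have $\varepsilon<2\cdot10^{-5}$.

An offset lowers the price but never removes it. The trapezoid and midpoint rules give

$$
1+\frac1{2+2a}\le\kappa_\infty(a)\le1+\frac1{1+2a}.
$$

Thus $a=10$ costs less than 5%. For $\alpha\le1/4$ we have $\varepsilon<1/(2+2a)$, so $\sup_mv_m>\alpha$ for every $a$.

### 3.1 Proof of Theorem 3.1

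Making the nulls more conservative lowers $N(\tau)$ and so raises the critical values. It is therefore not evident that uniform nulls are least favourable. We show this by running (2) backward along the data. Backward martingales were brought to FDR theory by Storey, Taylor and Siegmund (2004).

**Lemma 3.3.**

(a) *For $k\ge1$, $v_k(y)\ge\min(1,\alpha ky)$ and $v_k(y)=v_k(\max\{y,1/g(k)\})$.*

(b) *$v_k(y)$ is nondecreasing in $y$ and in $k$.*

(c) *If $0<\theta\le1$ and $K$ is stochastically at most* Binomial$(k,\theta)$, *then $\mathbb E\,v_K(y/\theta)\le v_k(y)$.*

*Proof.* Part (a) follows from (3) and from $h_j\ge1/g(k)$. Monotonicity in $y$ is clear.

Let $E_k(y)$ be the event in (2). Suppose that $U_{(i)}\le\theta\le U_{(i+1)}$, and that $E_i(y/\theta)$ occurs for the rescaled sample $U_{(1)}/\theta,\dots,U_{(i)}/\theta$. Multiplying its defining inequality by $\theta$ and using $\theta\le U_{(i+1)}$, we see that $E_k(y)$ occurs for the original sample.

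First take $\theta=U_{(k)}$ and $i=k-1$. Given $\theta$, the rescaled sample is an ordered uniform sample. Thus $v_k(y)\ge\mathbb E\,v_{k-1}(y/U_{(k)})\ge v_{k-1}(y)$, which proves (b).

Next fix $\theta$ and let $i$ be the number of points below it. This gives (c) for binomial $K$. Monotonicity in $k$ gives the general case. ∎

*Proof of (i).* First let $\mathcal T$ be finite. Define the finite set

$$
D=\mathcal T\cup\{1\}\cup\{\alpha k\tau/g(i):\tau\in\mathcal T,\ 1\le k\le i\le m\}\subset(0,1].
$$

Call $u\in D$ *feasible* if $N(u)\ge1$ and

$$
u\le\alpha N(u)\,\tau/g(N(\tau))\quad\text{for some }\tau\in\mathcal T,\ \tau\ge u. \tag{4}
$$

If (4) holds, then $R_\tau\ge N(u)$. Conversely, if $R_\tau\ge1$, then $u=\alpha R_\tau\tau/g(N(\tau))$ is feasible and $N(u)\ge R_\tau$. So the algorithm rejects exactly the $q_j\le\hat u$, where $\hat u$ is the largest feasible point. If no point is feasible, nothing is rejected, and we set $\hat u=\min D$.

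For $t\in D$, let $\mathcal F_t$ be generated by the non-null $p$-values and by the indicators $1\{q_j\le u\}$ with $u\in D$, $u\ge t$. As $t$ decreases through $D$, this is a filtration and $\hat u$ is a stopping time. Let $V(t)$ count the null $q_j\le t$, and define

$$
H(t)=\max_{\tau\in D,\ \tau\ge t}\frac{\tau}{g(V(\tau)\vee1)},\qquad Y_t=v_{V(t)}\big(H(t)/t\big).
$$

Let $t'<t$ be consecutive points of $D$, and put $\theta=t'/t$. Given $\mathcal F_t$, the $V(t)$ null $p$-values in $[0,t]$ fall in $[0,t']$ independently, each with probability at most $\theta$, by Assumption 1. Moreover,

$$
H(t')/t'=\max\{H(t)/t',\,1/g(V(t')\vee1)\},
$$

so Lemma 3.3(a) gives $Y_{t'}=v_{V(t')}(H(t)/t')$. Lemma 3.3(c) now yields $\mathbb E(Y_{t'}\mid\mathcal F_t)\le Y_t$. Thus $Y$ is a supermartingale, and it starts at $Y_1=v_{m_0}$.

If there is a rejection, take $\tau$ as in (4) for $u=\hat u$. Since $N(\tau)\ge V(\tau)\vee1$,

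$$
\mathrm{FDP}=\frac{V(\hat u)}{N(\hat u)}\le\min\Big\{1,\ \alpha V(\hat u)\frac{H(\hat u)}{\hat u}\Big\}\le Y_{\hat u},
$$

where the last step is Lemma 3.3(a). Optional stopping and Lemma 3.3(b) give $\mathrm{FDR}\le v_{m_0}\le v_m$.

Now let $\mathcal T=(0,1]$. Any $\tau<1$ can be increased slightly without changing $N(\tau)$, and this cannot lower $R_\tau$. So for each sample, the grid $\{i2^{-L}:1\le i\le2^L\}$ gives the same rejections as $(0,1]$ once $L$ is large. Bounded convergence completes the proof. ∎

*Proof of (ii).* Write $q_j=U_j$ and take $k=m$ in (2). For $\tau\in[U_{(i)},U_{(i+1)})$, we have $R_\tau\ge1$ exactly when $U_{(j)}\le\alpha j\tau/g(i)$ for some $j\le i$. Let $\tau$ increase to $U_{(i+1)}$. We find that the event that some $R_\tau$ is positive coincides almost surely with $E_m(0)$. On this event the procedure has $\mathrm{FDP}=1$. ∎

*Proof of (iii).* We use a leave-one-out argument, as in Benjamini, Krieger and Yekutieli (2006). With $k=m$ in (2), let $J$ be the largest $j$ with $U_{(j)}\le\alpha jh_j$, and let $J=0$ if there is none. By symmetry,

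$$
v_m=\sum_{j=1}^m\frac mj\,\mathbb P(J=j,\ U_1\le U_{(j)}).
$$

A superscript $\circ$ marks quantities computed after $U_1$ is replaced by zero. Note that $J^\circ\ge1$. On $\{J^\circ=j\}$ we have

$$
\alpha jh_j^\circ<U^\circ_{(j+1)}. \tag{5}
$$

For $j=m$ this says $\alpha m<g(m)$. For $j<m$, write $h^\circ_j=\max\{U^\circ_{(j+1)}/g(j),\,h^\circ_{j+1}\}$, and use $\alpha j<g(j)$ together with the maximality of $J^\circ$.

We claim that, almost surely,

$$
\{J=j,\ U_1\le U_{(j)}\}=\{J^\circ=j,\ U_1\le\alpha jh^\circ_j\}.
$$

On either event $U_1$ is among the $j$ smallest points; on the right this follows from (5). The replacement therefore leaves $U_{(j+1)},\dots,U_{(m+1)}$ and $h_j,\dots,h_m$ unchanged, and $U_{(j)}=\max(U_1,U^\circ_{(j)})$. This proves the claim. Since $U_1$ is independent of the marked quantities,

$$
v_m=\alpha m\,\mathbb E\,h^\circ_{J^\circ}. \tag{6}
$$

The vector $(U^\circ_{(i+1)})_{i\le m}$ has the law of $(\Gamma_i/\Gamma_m)_{i\le m}$, which is independent of $\Gamma_m$. Hence $m\,\mathbb Eh_1^\circ=\mathbb EM_m$. As $h^\circ_{J^\circ}\le h^\circ_1$, the upper bound follows.

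For the lower bound, condition on $J^\circ=j$ and on $U^\circ_{(j+1)},\dots,U^\circ_{(m+1)}$. The only further restriction on the lower points is $U^\circ_{(j)}\le\alpha jh^\circ_j$. By (5), $U^\circ_{(2)},\dots,U^\circ_{(j)}$ are then the order statistics of $j-1$ uniform points on $[0,\alpha jh^\circ_j]$. So $h_1^\circ/h_j^\circ$ has the conditional law of $\max(1,\alpha jA_j)$, where

$$
A_j=\max_{i<j}\frac{\Gamma_i}{\Gamma_j\,g(i)},\qquad A_1=0 .
$$

If $\alpha m\le g(1)$, this ratio equals one, which gives the equality case. In general $A_j$ is independent of $\Gamma_j$, and $\mathbb E\Gamma_j=j$. Jensen's inequality gives

$$
\mathbb E\max(1,\alpha jA_j)\le\mathbb E\max(1,\alpha\Gamma_jA_j)\le\mathbb E\max(1,\alpha M_\infty).
$$

Thus $\mathbb Eh_1^\circ\le\mathbb Eh^\circ_{J^\circ}\cdot\mathbb E\max(1,\alpha M_\infty)$, and (6) finishes the proof. ∎

**Remark.** The excess is present on the grid $\{0.01,0.02,\dots,1\}$ used by DHHR. Take $g(k)=k$ and iid uniform nulls, and round each $U_{(i+1)}$ in the definition of $h_j$ down to a multiple of $0.01$. Then $J\ge1$ almost surely implies a rejection on this grid, and the proof of (6) is unchanged.

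If $\alpha m\le1$, every $i<J^\circ$ satisfies $U^\circ_{(i+1)}\le\alpha J^\circ h^\circ_{J^\circ}\le h^\circ_{J^\circ}$, so again $h^\circ_{J^\circ}=h^\circ_1$. Rounding lowers $h_1^\circ$ by at most $0.01$. Hence $\mathrm{FDR}\ge\alpha(\kappa_m(0)-0.01m)$, which exceeds $0.072$ for $m=10$ and $\alpha=0.05$.

### 3.2 A result for other combining methods

Let $\mathcal C$ be the set of vectors $c=(c_0,\dots,c_{r-1})$ with all $c_k\ge1$ and $c_{r-1}=1$. Define

$$
T^c=\min_{0\le k<r}T_k/c_k,\qquad q^c=\bar G(T^c).
$$

The average $T_k/(n-k)$ is nonincreasing in $k$, so Fisher's PC $p$-value is the case $c_k=(n-k)/\ell$. The next proof conditions on the direction of the null coordinates, as DHHR do; they credit Yaming Yu for a contribution to their argument.

**Proposition 3.4.** *Suppose that $\ell$ of the $p_i$ are iid uniform and independent of the others. Then $q^c$ satisfies (1) for every $c\in\mathcal C$.*

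*Proof.* Let $S$ be the sum of the corresponding $\ell$ variables $X_i$. Condition on their ratios to $S$ and on the other coordinates. This leaves $S$ with its Gamma$(\ell,1)$ law, and $T^c=\phi(S)$ for a fixed function $\phi$.

Each $T_k$ is a minimum of sums over subsets of coordinates, hence a minimum of affine functions of $S$ with slopes in $[0,1]$. Since $c_k\ge1$, the function $\phi$ is nondecreasing and 1-Lipschitz. Also $0\le\phi(S)\le T_{r-1}\le S$.

For $x\ge0$ put $\psi(x)=\sup\{z:\phi(z)\le x\}$. Then $T^c>x$ exactly when $S>\psi(x)$. Moreover, $\psi(x)\ge x$ and $\psi(x+\delta)\ge\psi(x)+\delta$ for $\delta>0$. As $\bar G$ is decreasing and log-concave,

$$
\bar G(\psi(x+\delta))\le\bar G(\psi(x)+\delta)\le\frac{\bar G(x+\delta)}{\bar G(x)}\,\bar G(\psi(x)),
$$

where $\bar G(\infty)=0$. Averaging over the conditioning shows that $\mathbb P(T^c>x)/\bar G(x)$ is nonincreasing. Equivalently, $\mathbb P(q^c<t)/t$ is nondecreasing on $(0,1]$. Taking limits from the right gives (1). ∎

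## 4. Limits on power across combining methods

Let $p_{ij}=1-\Phi(Z_{ij})$, where the $Z_{ij}\sim N(\mu_{ij},1)$ are independent and $\mu_{ij}\ge0$. We fix $n$ and $r$ and let $m\to\infty$.

A *scenario* $(b,w)$ consists of

- exponents $b=(b_0,\dots,b_{r-1})$ with $0<b_0<1$ and $0\le b_k\le b_0$;
- an effect profile $w_1\ge\dots\ge w_n\ge0$ with $w_r>0$.

It is *flat* if $w$ consists of $d\ge r$ ones followed by zeros. For $\nu>0$ put

$$
s=\lfloor m^{1-b_0}\rfloor,\qquad W_k=w_{k+1}+\dots+w_n,\qquad \mu(\nu)=\big(\sqrt{2\nu w_i\log m}\,\big)_{i\le n}.
$$

Let $\Theta_m(b,w,\nu)$ be the set of mean matrices with the following properties.

- Exactly $s$ columns are *signals*. Each dominates some permutation of $\mu(\nu)$ coordinatewise.
- All other columns have fewer than $r$ nonzero entries.
- For $1\le k<r$, at most $sm^{b_k}$ columns have exactly $k$ nonzero entries.

Squared means grow linearly with the number of subjects per study, so $\nu$ measures sample size.

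A procedure *succeeds* at $(b,w,\nu)$ if two conditions hold uniformly over $\Theta_m(b,w,\nu)$: the expected fraction of signals rejected tends to one, and the FDR is eventually bounded away from one. The weak FDR requirement only strengthens our lower bounds. The *boundary* of the procedure in scenario $(b,w)$ is the infimum of the $\nu$ at which it succeeds. Its *loss* is the supremum over scenarios of the ratio of its boundary to

$$
\nu^*(b,w)=\max_{0\le k<r}b_k/W_k .
$$

The *flat loss* is the same supremum over flat scenarios.

A *ranking procedure* rejects $\{j:f(p_{1j},\dots,p_{nj})\le\hat t\}$. Here $f$ is any nonrandom measurable real function, which may depend on $m$ but not on the scenario. The threshold $\hat t$ may depend on all the data. BH, adaptive BH and CoFilter, each with any fixed combining method, are ranking procedures. So is AdaFilter.

Fix a target level $\alpha\in(0,1)$. Let $\mathrm{CF}(c,\alpha)$ be Algorithm 2.1 applied to the $q^c_j$, with $g(k)=k$, $\mathcal T=(0,1]$ and nominal level $6\alpha/\pi^2$. By Proposition 3.4, Theorem 3.1 and Corollary 3.2, its FDR is at most $\alpha$ for every $m$ and every nonnegative mean matrix.

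**Theorem 4.1.** *The following hold in this model.*

(i) *Every procedure has boundary at least $\nu^*(b,w)$.*

(ii) *Every procedure that ranks by Fisher's PC $p$-value has boundary at least*

$$
\nu_F(b,w)=\frac{\ell}{W_{r-1}}\max_{0\le k<r}\frac{b_k}{n-k}.
$$

*For $c_k=(n-k)/\ell$, the procedure $\mathrm{CF}(c,\alpha)$ has boundary $\nu_F$ and flat loss $r\ell/n$.*

(iii) *Every ranking procedure has infinite loss, and flat loss at least $\sqrt{r\ell/n}$. The flat loss of $\mathrm{CF}(c,\alpha)$ equals $\sqrt{r\ell/n}$ for*

$$
c_k=\sqrt{(r-k)(n-k)/\ell}. \tag{7}
$$

(iv) *Let $c^{(1)},c^{(2)},\dots$ be dense in $\mathcal C$. The union of the rejection sets of $\mathrm{CF}(c^{(i)},2^{-i}\alpha)$, $i\le m$, has FDR at most $\alpha$, and has boundary $\nu^*(b,w)$ in every scenario.*

The proof is in the appendix. The idea behind (iii) is that a fixed ranking must put one of two kinds of signal first: strong effects in $r$ studies, or weaker effects in all $n$. If the first kind comes first, the ranking admits null features with $r-1$ real effects. If the second comes first, it admits pure noise.

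Since $r\ell-n=(r-1)(n-r)$, the flat losses in (ii) and (iii) exceed one exactly when $r<n$. For flat scenarios, the union in (iv) can be replaced by the union of $\ell$ procedures $\mathrm{CF}(c,\alpha/\ell)$, with $c_k=(d-k)/(d-r+1)$ for $d=r,\dots,n$.

## 5. An illustration for eight studies

The Crohn's disease analysis of DHHR has $n=8$ and $r\in\{2,3,4\}$. The table gives flat losses for these values. They are first-order worst-case factors in sample size, not simulation results. The first two rows are proved at the end of the appendix.

| Method | Flat loss | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| Ranking by $p_{(r)}$, as in AdaFilter | $\ge\ell$ | $\ge7$ | $\ge6$ | $\ge5$ |
| CoFilter with Fisher and BH, fixed finite grid | $\ge r$ | $\ge2$ | $\ge3$ | $\ge4$ |
| CoFilter with Fisher, all thresholds | $r\ell/n$ | 1.75 | 2.25 | 2.50 |
| Best fixed combining method, (7) | $\sqrt{r\ell/n}$ | 1.32 | 1.50 | 1.58 |
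| Union of filters | 1 | 1 | 1 | 1 |

The comparison supports the preference of DHHR for Fisher's method over Bonferroni's. It also shows that the full benefit of filtering requires thresholds that tend to zero with $m$. Theorem 3.1 covers such thresholds, whereas the guarantee for a fixed grid does not.

## 6. Discussion

The two tuning choices behave differently. Searching over all thresholds costs a constant factor in the nominal level, and no procedure matching that search can avoid it. Fixing the combining method costs a factor in sample size, which can be avoided only by leaving the class of ranking procedures.

Our upper bounds use independence across features. The lower bounds remain valid in any larger model. Theorem 3.1 does not cover the variant with adaptive BH in the second stage. Theorem 4.1 is a first-order result that does not see constant factors in the level, so it does not say at which $m$ the union of filters overtakes a single filter.

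## Appendix: Proof of Theorem 4.1

Write $\mathbb P_\mu$ for the law of a column with mean $\mu$. We use two standard facts.

**(G1)** If $Z\sim N(\sqrt{2x\log m},1)$ with $x\ge0$, then $-\log(1-\Phi(Z))/\log m\to x$ in probability. Hence $T_k/\log m\to\nu W_k$ in probability under $\mathbb P_{\mu(\nu)}$. Increasing the means increases every $T_k$ stochastically.

**(G2)** If $\mathbb P_\mu(A)\ge1/2$, the Neyman–Pearson lemma gives $\mathbb P_{\mu'}(A)\ge1-\Phi(\|\mu-\mu'\|)$. When $\|\mu-\mu'\|^2=2e\log m$ for a fixed $e>0$, this bound is $m^{-e+o(1)}$.

**Lemma A.1.** *For fixed $c\in\mathcal C$ and $\alpha\in(0,1)$, the boundary of $\mathrm{CF}(c,\alpha)$ is at most*

$$
\nu_c=\max_k\frac{c_k}{W_k}\cdot\max_k\frac{b_k}{c_k}.
$$

*Proof.* Let $\nu>\nu_c$. Choose $x,x'$ with

$$
\max_kb_k/c_k<x<x'<\nu\min_kW_k/c_k .
$$

Put $\tau=\bar G(x\log m)$ and $u=\bar G(x'\log m)$, so that $u/\tau\to0$. All estimates below are uniform over $\Theta_m$.

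In a null column with $k$ nonzero means, $T_k$ is at most the sum of the $n-k$ variables $X_i$ whose $Z_i$ have mean zero. Therefore

$$
\mathbb P(q^c\le\tau)\le\mathbb P(\Gamma_{n-k}\ge c_kx\log m)=m^{-c_kx+o(1)}.
$$

There are at most $2sm^{b_k}$ such columns, also for $k=0$. So the expected number of null columns with $q^c\le\tau$ is $o(s)$.

By (G1), each signal has $q^c\le u$ with probability tending to one. Thus, with probability tending to one, $N(u)\ge s/2$ and $N(\tau)\le2s$. For large $m$ this implies (4) at the nominal level in use, and then every $q^c_j\le u$ is rejected. The FDR is at most $\alpha$, so the procedure succeeds. ∎

**Lemma A.2.** *Consider a ranking procedure with function $f$, and let $0\le e<b_k$. Suppose that, along a sequence of values of $m$, there are numbers $t$ and columns $\mu'$ with exactly $k$ nonzero entries such that*

$$
\mathbb P_{\mu(\nu)}(f<t)\le1/2,\qquad \mathbb P_{\mu'}(f\le t)\ge m^{-e+o(1)}.
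$$

*Then the procedure does not succeed at $(b,w,\nu)$.*

*Proof.* Let $B=\lfloor m^{b_k}\rfloor$, so that $sB\le m$. Take $s$ columns equal to $\mu(\nu)$, take $s(B-1)$ columns equal to $\mu'$, and let the rest be zero. This matrix lies in $\Theta_m$.

By Chebyshev's inequality, with probability tending to one, fewer than $3s/4$ signals have $f<t$, while at least $sm^{(b_k-e)/2}$ nulls have $f\le t$. If the expected fraction of signals rejected tends to one, then with probability tending to one some signal with $f\ge t$ is rejected. In that case all of these nulls are rejected too. Hence the FDR tends to one along the sequence. ∎

*Proof of (i).* We use a block prior of the kind employed by Abraham et al. (2024). Suppose that $\nu W_k<b_k$. Let $\mu'$ agree with $\mu=\mu(\nu)$ in the first $k$ entries and vanish elsewhere. Form $s$ blocks of $B=\lfloor m^{b_k}\rfloor$ columns. Independently in each block, give one uniformly chosen column the mean $\mu$ and the others the mean $\mu'$. Let the remaining columns be zero. All these matrices lie in $\Theta_m$.

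Put $\theta=\|\mu-\mu'\|=\sqrt{2\nu W_k\log m}$, and let $\xi_j$ be the inner product of $Z_{\cdot j}$ with $(\mu-\mu')/\theta$. Within a block, the posterior probability $\pi_j$ that column $j$ is the signal is proportional to $e^{\theta\xi_j}$. Outside the blocks, set $\pi_j=0$.

The signal has $\xi_j=\theta+O_P(1)$. The largest of the other $\xi_j$ in its block is $(1+o_P(1))\sqrt{2b_k\log m}$. So the posterior probability of the true signal tends to zero in probability.

Fix $\delta>0$ and let $R$ be the number of rejections. Let $D_1$ count the signals with $\pi_j>\delta$, and let $D_2$ count the rejected signals with $\pi_j\le\delta$. Then $\mathbb ED_1=o(s)$. Conditioning on the data and on any randomization gives $\mathbb E\{D_2/(R\vee1)\}\le\delta$. Therefore

$$
1-\mathbb E\,\mathrm{FDP}\le\mathbb P(R<s/2)+2\,\mathbb ED_1/s+\delta .
$$

If the expected fraction of signals rejected tends to one, the right side tends to $\delta$. Since $\delta$ is arbitrary, the worst-case FDR tends to one. ∎

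*Proof of (ii).* Let $\nu<\nu_F$. Choose $k$ and $x>\nu W_{r-1}$ with $e=x(n-k)/\ell<b_k$. Take $f=-T_{r-1}$ and $t=-x\log m$. By (G1), $\mathbb P_{\mu(\nu)}(f<t)\to0$.

Let $\mu'$ have $k$ entries equal to $\log m$ and the others zero. If all $X_i\ge x\log m/\ell$, then $f\le t$. Under $\mu'$ this event has probability $(1-o(1))m^{-e}$. Lemma A.2 gives the lower bound.

For $c_k=(n-k)/\ell$ we have $\max_kc_k/W_k=1/W_{r-1}$, because $W_k/(n-k)$ is nonincreasing. So $\nu_c=\nu_F$, and Lemma A.1 gives the matching upper bound.

In a flat scenario $W_k=d-k$, and

$$
\frac{\nu_F}{\nu^*}\le\max_k\frac{\ell(d-k)}{(n-k)(d-r+1)}\le\max_k\frac{\ell(r-k)}{n-k}=\frac{r\ell}{n}.
$$

Equality holds for $d=r$ and $b=(b_0,0,\dots,0)$. ∎

*Proof of (iii).* Fix a profile $w$ and a number $\rho>0$ with $\rho^2<\ell W_0/(nW_{r-1})$. We can then choose $b_A,b_B\in(0,1)$ with

$$
\frac{\rho n}{\ell}<\frac{b_A}{b_B}<\frac{W_0}{\rho W_{r-1}}. \tag{8}
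$$

Consider two scenarios.

- Scenario A has profile $w$ and exponents $(b_A,0,\dots,0)$. Here $\nu^*=b_A/W_0$.
- Scenario B is flat with $d=n$ and has exponents $(b_B,\dots,b_B)$. Here $\nu^*=b_B/\ell$.

In each scenario take $\nu=\rho\nu^*$. Call the resulting signal columns $\mu^A$ and $\mu^B$, and let $t_A$ and $t_B$ be medians of $f$ under them. At least one of the following cases occurs for infinitely many $m$.

*Case $t_B\le t_A$.* Here $\mathbb P_{\mu^B}(f\le t_A)\ge1/2$. By (G2),

$$
\mathbb P_0(f\le t_A)\ge m^{-\rho nb_B/\ell+o(1)}.
$$

By (8), $\rho nb_B/\ell<b_A$. Lemma A.2 with $k=0$ shows failure in scenario A.

*Case $t_A\le t_B$.* Here $\mathbb P_{\mu^A}(f\le t_B)\ge1/2$. Let $\mu'$ keep the first $r-1$ entries of $\mu^A$ and vanish elsewhere. By (G2),

$$
\mathbb P_{\mu'}(f\le t_B)\ge m^{-\rho b_AW_{r-1}/W_0+o(1)}.
$$

By (8), $\rho b_AW_{r-1}/W_0<b_B$. Lemma A.2 with $k=r-1$ shows failure in scenario B.

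The classes $\Theta_m$ shrink as $\nu$ grows, so failure at $\rho\nu^*$ means that the boundary is at least $\rho\nu^*$. For flat $w$ with $d=r$ we have $W_0/W_{r-1}=r$, which gives flat loss at least $\sqrt{r\ell/n}$. Letting $w_1\to\infty$ with the other entries fixed shows that the unrestricted loss is infinite.

It remains to analyse the weights (7), which lie in $\mathcal C$. In a flat scenario $b_k\le\nu^*(d-k)$, so

$$
\frac{\nu_c}{\nu^*}\le\max_{k,k'}\frac{(d-k)/c_k}{(d-k')/c_{k'}} .
$$

For $k<k'$, the ratio $(d-k)/(d-k')$ lies between $(n-k)/(n-k')$ and $(r-k)/(r-k')$. The ratio $c_k/c_{k'}$ is the geometric mean of these two numbers. So the fraction in the last display and its reciprocal are both at most

$$
\Big(\frac{r-k}{n-k}\cdot\frac{n-k'}{r-k'}\Big)^{1/2}\le\Big(\frac{r\ell}{n}\Big)^{1/2}.
$$

Lemma A.1 completes the proof. ∎

*Proof of (iv).* The FDP of a union of rejection sets is at most the sum of their FDPs, so the FDR is at most $\alpha$. The function $c\mapsto\nu_c$ is continuous, and it equals $\nu^*$ at the point $c_k=W_k/W_{r-1}$ of $\mathcal C$. So for $\nu>\nu^*$, some fixed $c^{(i)}$ has $\nu_{c^{(i)}}<\nu$. By Lemma A.1, this member alone rejects an expected fraction of the signals tending to one. Part (i) gives the reverse inequality. ∎

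*The first two rows of the table.* For $f=p_{(r)}$, use scenario B with $\nu<x<b_B$. Take $t=m^{-x}$, and let $\mu'$ have $r-1$ entries equal to $\log m$ and the others zero. Then $\mathbb P_{\mu(\nu)}(f<t)\to0$ and $\mathbb P_{\mu'}(f\le t)\ge(1-o(1))m^{-x}$. By Lemma A.2, the boundary is at least $b_B=\ell\nu^*$.

For a fixed finite grid, use scenario A with flat profile $d=r$, all signals equal to $\mu(\nu)$, and all other columns zero. There is a constant $\gamma>0$ such that, with probability tending to one, $N(\tau)\ge\gamma m$ at every grid point. Every rejected $p$-value is then at most $\alpha R/(\gamma m)$.

Success implies that $R=O(s)$ with probability bounded away from zero, and on this event the rejected $p$-values are $O(m^{-b_A})$. By (G1), the Fisher PC $p$-value of a signal is $m^{-\nu+o_P(1)}$. So success requires $\nu\ge b_A=r\nu^*$. ∎
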